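\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,xspace}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ff}{\mathbb F}
\newcommand{\qq}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\UG}{\mathsf{UG}}
\newcommand{\ug}{\textup{\textsf{UniqueGames}}\xspace}
\newcommand{\gug}{\textup{\textsf{GroupUniqueGames}}\xspace}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof That Unique Games\\ Cannot Be Approximated in FPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Tucker-Foltz: for each $\alpha \in (0,1]$ there is a $q$ for which no interpretation in fixed point logic with counting (FPC) approximates the value of Unique Games on $q$ labels to within a factor $\alpha$, even when all constraints are translations of an Abelian group. We obtain $q < 512\,\alpha^{-2}\log_2(8/\alpha)$, the order of growth asserted in the original statement. The instances come from a pairwise independent family of linear maps, and Duplicator's strategy comes from counting degrees in a forest. Apart from two standard facts about counting logic, the proof is self-contained.
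\end{abstract}

\section{Introduction}

How well can an algorithm estimate the optimal value of a constraint satisfaction problem if it must respect the symmetries of its input? Definability in \emph{fixed point logic with counting (FPC)} makes this question precise, and it allows lower bounds that need no assumption from complexity theory.

Atserias and Dawar \cite{AD} proved such bounds for \textsf{3XOR} and several related problems. Tucker-Foltz \cite[Theorem 4.4.7]{Thesis} then showed that, for every constant $\alpha>0$, \ug on a large enough label set has no FPC-definable $\alpha$-approximation algorithm. His proof places random subspaces on the edges of a graph of high girth and deletes the edges near which they behave badly. Duplicator then wins a pebble game by maintaining a minimal tree through the pebbled vertices. The journal version \cite{Journal} also uses random subspaces and minimal trees, and adds a $(\frac12,\frac13+\delta)$ gap. Dawar and Moln\'ar \cite{DM} prove an FPC lower bound for weighted 2-to-2 games, which yields a $(\frac12,\delta)$ gap for weighted \ug but rests on the deep work of Khot, Minzer and Safra. A recent preprint \cite{UGT} announces the Unique Games Conjecture itself, as a statement about $\mathsf{NP}$-hardness. We neither use nor reprove these later gaps.

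In Section \ref{secResults} we prove the theorem of \cite{Thesis} in full (Theorem \ref{thmMain}), including its bound $q=O(\frac{1}{\alpha^2}\log\frac1\alpha)$ on the number of labels.\footnote{The parameters chosen in \cite[Sec.~4.4]{Thesis} satisfy $d\ge 16\alpha^{-2}\ln d$, $2^\ell\ge d$ and $q=2^m\ge 2^\ell/\alpha$. As written, they therefore give $q=\Omega(\alpha^{-3}\log\frac1\alpha)$. The construction here attains the stated bound.} We keep the outline of \cite{AD,Thesis}, in which a linear system with random right-hand sides is compared with its homogeneous version after both have been lifted. Three things become simpler.
\begin{enumerate}
\item[(1)] The subspaces are explicit, and any two that meet at a vertex span the whole group. There are no bad edges to count or delete, and no long paths to analyse.
\item[(2)] Soundness is one first-moment estimate over all assignments. The enumeration of spanning trees is not needed.
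\item[(3)] Duplicator keeps no tree and remembers nothing but the pebbles. The whole strategy is to avoid positions that $2k$ edges can refute, where $k$ is the number of pebble pairs.
\end{enumerate}

The tools behind these changes have earlier sources. Our linear maps form a standard hash family in the style of Carter and Wegman \cite{CW}. Constraints that impose nothing across a path are used in lower bounds for resolution and local consistency by Chan and Molloy \cite{CM}, Atserias and Dalmau \cite{ADal} (with paths of length two, as here), and Ciardo and \v{Z}ivn\'y \cite{CZ}. Showing that minimal obstructions are either very small or very large is the method of Ben-Sasson and Wigderson \cite{BW}, and our safe assignments are a variant of the robustly consistent assignments of Berkholz and Grohe \cite{BG}. Our contribution is a choice of \ug instances on which each of these arguments takes only a few lines.

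\section{Preliminaries}

All graphs and structures are finite. All groups of labels are vector spaces over $\ff_2$, so addition and subtraction coincide.

\subsection{Unique games}

An instance $U$ of $\UG(q)$ consists of variables ranging over $q$ labels and a set of constraints $y=\pi(x)$, where $\pi$ permutes the labels. Several constraints may join the same two variables. The \emph{optimal value} of $U$ is the largest number of constraints that one assignment satisfies, and the \emph{satisfiability} $\sat(U)$ is the corresponding fraction. In a \gug instance the labels form an Abelian group $A$ and each $\pi$ is a translation. For us, then, constraints are equations $x+y=z$ between distinct variables $x,y$, with $z\in A$.

We use the unweighted encoding of \cite{Thesis}. The universe is the set of variables, and there is one binary relation $P_\pi$ for each permutation $\pi$. An equation $x+y=z$ puts both $(x,y)$ and $(y,x)$ into the relation for translation by $z$. This doubles every count of constraints and changes no fraction.

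\subsection{Lower bounds for FPC}

A rational number is encoded as a linear order of bit positions, with unary relations for its numerator, denominator and sign. For $\alpha\in(0,1]$, an \emph{FPC-definable $\alpha$-approximation algorithm} is an FPC-interpretation that sends each instance of optimal value $x^*$ to a rational in $[\alpha x^*,x^*]$.

Write $\mathbb A\equiv_{C^k}\mathbb B$ if $\mathbb A$ and $\mathbb B$ satisfy the same sentences of infinitary counting logic with $k$ variables. The \emph{$k$-pebble bijective game} on $\mathbb A$ and $\mathbb B$ starts with $k$ pairs of pebbles off the board. In each round Spoiler lifts a pair, Duplicator names a bijection between the universes that agrees with the pairs still on the board, and Spoiler puts the lifted pair on an element and its image. Duplicator wins if the pebbles define a partial isomorphism after every round.

The following two standard facts, which also underlie \cite{Thesis}, are all that we assume.

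\begin{theorem}[Hella \cite{Hella}]\label{thmHella}
If Duplicator has a winning strategy in the $k$-pebble bijective game on $\mathbb A$ and $\mathbb B$, then $\mathbb A\equiv_{C^k}\mathbb B$.
\end{theorem}

\begin{theorem}[see \cite{Otto}]\label{thmFPC}
For each FPC-interpretation $\Theta$ with rational output there is a $k\geq 1$ such that $\Theta$ returns the same number on $\mathbb A$ and $\mathbb B$ whenever $\mathbb A\equiv_{C^k}\mathbb B$.
\end{theorem}

The second fact is usually stated for formulas: each FPC formula translates into infinitary counting logic with finitely many variables. To get the form above, note that an encoded rational is described up to isomorphism by a two-variable counting sentence. Substituting the formulas of $\Theta$ into that sentence uses a number of variables that depends only on $\Theta$.

\section{Results on Unique Games}\label{secResults}

For a fixed $q$ and every $k$, we construct two $C^k$-equivalent instances of $\UG(q)$ whose optimal values have ratio less than $\alpha$.

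\subsection{The label-lifted instance}

We use the lifting operation of \cite[Sec.~4.1]{Thesis}, which adapts one from \cite{AD}. Let $U$ be a \gug instance with group $A$ and variables $x_v$ for $v\in V$. The instance $\G(U)$ has variables $x_v^g$ for $v\in V$ and $g\in A$. Each equation $x_u+x_v=z$ of $U$ is replaced by the $|A|^2$ \emph{copies}
$$x_u^g+x_v^h=z+g+h \qquad (g,h\in A).$$
The next lemma is Lemma 4.1.1 of \cite{Thesis}, and we include the averaging argument that proves it.

\begin{lemma}\label{lemLift}
$\sat(\G(U))=\sat(U)$.
\end{lemma}
\begin{proof}
If $a:V\to A$ satisfies an equation of $U$, then $x_v^g\mapsto a(v)+g$ satisfies all of its copies. Conversely, let $y$ be an assignment for $\G(U)$. Choose $g_v\in A$ uniformly and independently for each $v$, and put $a(v):=y(x_v^{g_v})+g_v$. Then $a$ satisfies $x_u+x_v=z$ exactly when $y$ satisfies the copy indexed by $(g_u,g_v)$, which is a uniformly random copy. So the expected fraction satisfied by $a$ equals the fraction satisfied by $y$.
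\end{proof}

\subsection{FPC-inapproximability of \ug}

Fix $\alpha\in(0,1]$. Let $p$ be the least power of two with $p\ge 4/\alpha$, let $s$ be the least power of two with $s>4\log_2p$, and set
$$d:=ps,\qquad q:=pd=p^2s.$$
We have $2\log_2p<s/2$ and $\log_2 s\le s/2$, and also $p<8/\alpha$ and $s\le 8\log_2 p$. Hence
\begin{equation}\label{equQ}
q<2^s\qquad\text{and}\qquad q<512\,\alpha^{-2}\log_2(8/\alpha).
\end{equation}

Let $K$ be the field with $d$ elements, $B$ an $\ff_2$-vector space with $p$ elements, and $\rho:K\to B$ any surjective $\ff_2$-linear map. The group of labels is $A:=K\times B$, which has $q$ elements. For $t\in K$, define the $\ff_2$-linear map
$$\lambda_t:A\to B,\qquad \lambda_t(\xi,\eta):=\rho(t\xi)+\eta.$$
It takes each value exactly $d$ times, once for each $\xi$.

\begin{lemma}\label{lemPair}
For distinct $t,t'\in K$ and any $\beta,\beta'\in B$, some $c\in A$ has $\lambda_t(c)=\beta$ and $\lambda_{t'}(c)=\beta'$.
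\end{lemma}
\begin{proof}
Since $t+t'\ne0$, there is a $\xi$ with $\rho((t+t')\xi)=\beta+\beta'$. Take $c:=(\xi,\beta+\rho(t\xi))$.
\end{proof}

Given $k\ge1$, let $H=(V,E)$ be a simple $d$-regular graph of girth greater than $2kq$, with edges coloured by $K$ so that edges sharing a vertex have different colours. Such graphs are classical, and the Appendix gives a short construction. For an edge $e$ of colour $t$, write $\lambda_e:=\lambda_t$.

Each map $b:E\to B$ defines a \gug instance $U(b)$ with variables $x_v$ for $v\in V$. An edge $e=\{u,v\}$ contributes the $d$ equations
$$x_u+x_v=z\qquad\text{for all } z\in A \text{ with }\lambda_e(z)=b(e).$$
Say that an assignment $a:V\to A$ \emph{satisfies the edge} $e$ if
\begin{equation}\label{equEdge}
\lambda_e(a(u)+a(v))=b(e).
\end{equation}
In that case $a$ satisfies exactly one of the $d$ equations, and otherwise it satisfies none. Thus $\sat(U(b))$ is $1/d$ times the largest fraction of edges that can be satisfied together.

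\begin{lemma}\label{lemGap}
$\sat(U(0))=1/d$, and there is a $b$ with $\sat(U(b))<\alpha/d$.
\end{lemma}
\begin{proof}
When $b=0$, the zero assignment satisfies every edge. Now choose $b$ uniformly at random, let $n:=|V|$, and let $X_a$ be the number of edges satisfied by $a$. A fixed $a$ satisfies each of the $nd/2$ edges independently with probability $1/p$. Using $q<2^s$,
$$\mathbb E\sum_{a:V\to A}2^{X_a}=q^n\left(1+\frac1p\right)^{nd/2}\le q^n\exp(ns/2)<2^{2ns}.$$
So for some $b$, every $a$ has $X_a<2ns=\frac4p|E|\le\alpha|E|$.
\end{proof}

Fix such a $b$, and put $U_1:=U(0)$ and $U_2:=U(b)$. From now on, satisfying an edge refers to this $b$. A \emph{partial assignment} is a map $f:S\to A$ with $S\subseteq V$. A set $F\subseteq E$ \emph{blocks} $f$ if no extension of $f$ to $V$ satisfies all edges of $F$.

\begin{lemma}\label{lemShrink}
If a forest $F\subseteq E$ blocks $f:S\to A$, then so does a subset of $F$ with at most $2|S|$ edges.
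\end{lemma}
\begin{proof}
We may assume that no proper subset of $F$ blocks $f$. Let $W$ be the set of endpoints of edges in $F$. Suppose that some $v\in W\setminus S$ lies on at most two edges of $F$. By minimality, an extension $a$ of $f$ satisfies all the other edges of $F$. By (\ref{equEdge}), each edge $e=\{u,v\}$ of $F$ at $v$ asks only that $\lambda_e(a(v))$ equal $b(e)+\lambda_e(a(u))$. These edges have different colours, so by Lemma \ref{lemPair} we can satisfy them by changing $a(v)$ alone. The result extends $f$ and satisfies all of $F$, a contradiction.

Every vertex of $W\setminus S$ therefore has degree at least $3$ in $F$, and every vertex of $W\cap S$ has degree at least $1$. Since $F$ is a forest, $|W|\ge|F|$. Summing degrees gives
$$2|F|\ge3|W|-2|S|\ge3|F|-2|S|,$$
so $|F|\le2|S|$.
\end{proof}

Call a partial assignment \emph{safe} if no set of at most $2k$ edges blocks it. Clearly, restrictions of safe partial assignments are safe.

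\begin{lemma}\label{lemExtend}
The empty partial assignment is safe. If $f:S\to A$ is safe, $|S|\le k$ and $v\notin S$, then $f\cup\{v\mapsto c\}$ is safe for some $c\in A$.
\end{lemma}
\begin{proof}
By the girth of $H$, any set of at most $2kq$ edges is a forest. If such a set blocked the empty partial assignment, then by Lemma \ref{lemShrink} so would the empty set of edges, which is absurd.

For the second claim, suppose that for each $c\in A$ a set $F_c$ of at most $2k$ edges blocks $f\cup\{v\mapsto c\}$. Every extension of $f$ gives $v$ some value, so $\bigcup_c F_c$ blocks $f$. This union has at most $2kq$ edges and is thus a forest. By Lemma \ref{lemShrink}, a set of at most $2|S|\le 2k$ edges blocks $f$, so $f$ is not safe.
\end{proof}

We now pass from partial assignments to bijections, in the manner of \cite[Lemma 2]{AD}.

\begin{lemma}\label{lemGame}
$\G(U_1)\equiv_{C^k}\G(U_2)$.
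\end{lemma}
\begin{proof}
At any point of the $k$-pebble bijective game, let $S$ be the set of vertices $v$ for which some $x_v^g$ carries a pebble. Duplicator ensures that there is a safe $f:S\to A$ such that every pebble pair on the board has the form $(x_v^g,x_v^{g+f(v)})$. This holds at the start by Lemma \ref{lemExtend}.

When Spoiler lifts a pair, restrict $f$ to the new $S$. For $v\in S$, put $c_v:=f(v)$. For each $v\notin S$ separately, use Lemma \ref{lemExtend} to choose $c_v$ so that $f\cup\{v\mapsto c_v\}$ is safe. Duplicator plays the bijection $x_v^g\mapsto x_v^{g+c_v}$. It agrees with the pebbles on the board, and the invariant holds wherever Spoiler places the lifted pair.

It remains to check that the injective map $x_v^g\mapsto x_v^{g+f(v)}$, for $v\in S$ and $g\in A$, is a partial isomorphism. Let $u,v\in S$. Unless $e=\{u,v\}$ is an edge, neither instance has an equation between any $x_u^g$ and $x_v^h$. If $e$ is an edge, then $\{e\}$ does not block $f$, so $\lambda_e(f(u)+f(v))=b(e)$. Hence, for all $g,h,z\in A$,
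\begin{align*}
x_u^g+x_v^h=z\text{ is in }\G(U_1)
&\iff\lambda_e(z+g+h)=0\\
&\iff\lambda_e\big(z+(g+f(u))+(h+f(v))\big)=b(e)\\
&\iff x_u^{g+f(u)}+x_v^{h+f(v)}=z\text{ is in }\G(U_2).
\end{align*}
So Duplicator wins, and Theorem \ref{thmHella} applies.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thmMain}
Let $\alpha\in(0,1]$. For some positive integer $q<512\,\alpha^{-2}\log_2(8/\alpha)$, the problem $\UG(q)$ has no FPC-definable $\alpha$-approximation algorithm, even if the algorithm need only be correct on \gug instances.
\end{theorem}
\begin{proof}
Take $q$ as above. It depends only on $\alpha$ and obeys the bound by (\ref{equQ}). Suppose that $\Theta$ is such an algorithm, take $k$ from Theorem \ref{thmFPC}, and construct $U_1$ and $U_2$ for this $k$. The \gug instances $\G(U_1)$ and $\G(U_2)$ have the same number $N>0$ of constraints. By Lemmas \ref{lemLift} and \ref{lemGap}, the first has optimal value $N/d$ and the second has optimal value less than $\alpha N/d$. By Lemma \ref{lemGame},
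$$\frac{\alpha N}{d}\le\Theta(\G(U_1))=\Theta(\G(U_2))<\frac{\alpha N}{d},$$
a contradiction.
\end{proof}

\section{Conclusion}

Duplicator's success rests on one local property: any two edges at a vertex can be satisfied by changing the label of that vertex alone. A minimal obstruction must then branch at every unpebbled vertex. In a graph of high girth it is therefore either tiny or huge, and a union of $q$ tiny obstructions is not huge.

The instance $\G(U_1)$ has satisfiability $1/d$, which tends to zero with $\alpha$. Like the original proof, ours therefore does not give the $(1-\varepsilon,\delta)$ gap required by the FPC version of the Unique Games Conjecture posed in \cite{Thesis}.

\appendix
\section*{Appendix: High-girth graph construction}

Here we construct, for any $r\ge2$, a simple graph of girth greater than $r$ in which each vertex meets exactly one edge of each colour $t\in K$. Taking $r:=2kq$ gives $H$. The construction is due to Biggs (see \cite{Biggs}).

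Let $T$ be the finite set of words over $K$ of length at most $r$ in which consecutive letters differ. For $t\in K$, define an involution $\sigma_t$ of $T$ as follows. If a word ends in $t$, delete that letter. Otherwise, append $t$ if the word has length less than $r$, and leave it unchanged if it has length $r$. The vertices of the graph are the elements of the permutation group generated by the $\sigma_t$, with products read from left to right. Join each $\gamma$ to $\gamma\sigma_t$ by an edge of colour $t$.

For a nonempty word $t_1\cdots t_j\in T$, the product $\sigma_{t_1}\cdots\sigma_{t_j}$ sends the empty word to $t_1\cdots t_j$, so it is not the identity. The cases $j=1,2$ show that there are no loops or parallel edges. There is also no cycle of length at most $r$, since its colours would spell a nonempty word of $T$ whose product is the identity.

\end{document}
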